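\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{observation}[equation]{Observation}
\newtheorem{definition}[equation]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pd}{\mathrm{PD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\partint}{\mathcal{C}_{\textsc{PartInt}}(q)}
\newcommand{\linint}{\mathcal{C}_{\textsc{LinInt}}(q)}
\newcommand{\binary}{\mathcal{P}_{0/1}}
\allowdisplaybreaks

\title{The Competition Complexity of Prophet Inequalities\\ for Intersections of Representable Matroids}
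\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a gambler who sees $K$ independent copies of a prophet inequality instance, in a fixed known order, and competes with a prophet who sees one. The feasibility constraint is an intersection of $q$ matroids representable over a common field, such as $q$ partition matroids. For every fixed $\eps\in(0,1)$, we show that the number of copies needed to guarantee a $1-\eps$ fraction of the prophet's reward is $q^{\Theta(q)}$, and that it is $2^{\Theta(q)}$ for i.i.d.~Bernoulli values. The upper bounds do not depend on the number of elements.

For $1\le K\le 2^{cq}$, where $c>0$ is an absolute constant, we obtain an $O(q/\log (qK))$-approximation for $0/1$ values. For partition matroids and arbitrary values we obtain an $O(q\log\log(qK)/\log(qK))$-approximation. Both are tight for a worst-case order once $\ln\ln K\ge(\ln q)^{2/3}$. With no extra copies, the first bound is $O(q/\log q)$. Our main tool is an entropy version of the linear-algebraic lower bound on the product dimension of disjoint cliques. We make no claim about running time.
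\end{abstract}

\newpage
\section{Introduction}

In a prophet inequality, independent nonnegative values $X_1,\dots,X_n$ with known distributions are shown to a gambler one by one. She must keep or discard each element on the spot, and the elements she keeps must belong to a known downwards-closed family $\mathcal I$. Her expected reward is compared with $\OPT=\E[\max_{S\in\mathcal I}\sum_{i\in S}X_i]$, the reward of a prophet who sees every value in advance.

When $\mathcal I$ is an intersection of $q$ matroids, the prophet wins by a factor of $O(q)$~\cite{KW12}. Saxena, Velusamy, and Weinberg~\cite{SVW22} proved a lower bound of $q^{1/2+\Omega(1/\log\log q)}$. They asked whether asymptotically better algorithms exist, even for symmetric intersections of partition matroids with i.i.d.~Bernoulli values. Fotakis, Platanos, and Tolias~\cite{FPT26} have since raised the lower bound to $\Omega(q/\log q)$, and to $q\exp(-O(\sqrt{\log q}))$ for i.i.d.~Bernoulli values.

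The prophet's advantage is therefore large, and we ask how much additional supply makes up for it. We give the gambler $K$ independent copies of every element, keep her feasibility constraint the same, and compare her with the prophet of the original instance. Let $\alpha_K(\mathcal C)$ be the worst ratio of $\OPT$ to her optimal expected reward, over constraints in a class $\mathcal C$, over distributions, and over fixed arrival orders that she knows in advance. We write $\alpha_K(\mathcal C,\binary)$ when all values lie in $\{0,1\}$. The least $K$ that guarantees her $(1-\eps)\OPT$ is called the \emph{$(1-\eps)$-competition complexity}~\cite{BCDEFV24}. For general downwards-closed constraints it is infinite.

Let $\partint$ be the class of intersections of $q$ partition matroids. Let $\linint$ be the larger class of intersections of $q$ matroids representable over a common field. Our main result determines the competition complexity of both classes up to the constant in the exponent.

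\begin{theorem}\label{thm:cc}
Fix $\eps\in(0,1)$. For each of $\partint$ and $\linint$, the $(1-\eps)$-competition complexity is $q^{\Theta(q)}$, and for i.i.d.~Bernoulli values it is $2^{\Theta(q)}$.

More precisely, $\exp(O(\eps^{-2}q\ln(2q/\eps)))$ copies suffice for arbitrary values, and $\exp(O(\eps^{-2}q))$ copies suffice for $0/1$ values. The upper bounds hold in every fixed order, and the lower-bound instances are hard in every fixed order.
\end{theorem}

The same method describes what the gambler gains from fewer copies.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $c>0$ such that, for all large $q$ and all $1\le K\le 2^{cq}$,
\[
\alpha_K(\linint,\binary)=O\!\left(\frac{q}{\log (qK)}\right),
\qquad
\alpha_K(\partint)=O\!\left(\frac{q\log\log (qK)}{\log (qK)}\right).
\]
If also $\ln\ln K\ge(\ln q)^{2/3}$, both bounds are tight up to constant factors. The first is then tight in every order, already for fully symmetric intersections of partition matroids with i.i.d.~Bernoulli values. The second is tight in a worst-case order.
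\end{theorem}

\subsection{Context and Technical Highlights}

The standard hard instance~\cite{BIK07,KW12} consists of $N$ disjoint cliques of size $s$, with i.i.d.~Bernoulli values. A set is feasible if it lies in one clique. The number of partition matroids needed to write it is the product dimension $\pd(s,N)$. Since $\pd(s,N)\ge\log_2 (2N)$ for $s,N\ge2$~\cite{LNP80,Alo86}, and the usual choice is $N=s^s$, this instance cannot give a ratio beyond $O(q/\log q)$. It is suggested in~\cite{SVW22} that it may nevertheless be the hardest one.

Theorem~\ref{thm:tradeoff} with $K=1$ shows that the same ceiling of $O(q/\log q)$ holds for \emph{every} $0/1$ instance in $\linint$. This answers the algorithmic question of~\cite{SVW22} in the special case that they single out. In the range of $K$ where our bounds are tight, disjoint cliques are the hardest $0/1$ instance up to a constant factor, while general values are harder by a factor of $\log\log K$.

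We do not close the gaps at $K=1$. However, our lower bounds need large $K$ only because the order of $\pd(s,2^s)$ is unknown. Determining it is a question of Alon and Alweiss~\cite{AA20}.

\begin{corollary}\label{cor:conditional}
If $\pd(s,2^s)=O(s)$, then both bounds of Theorem~\ref{thm:tradeoff} are tight at $K=1$. In particular, an upper bound matching the $\Omega(q/\log q)$ of~\cite{FPT26} for arbitrary values would imply that $\pd(s,2^s)/s$ is unbounded.
\end{corollary}

Our upper bounds cannot come from the usual fractional relaxation. Its integrality gap is $\Omega(q)$ even for deterministic values, where copies are useless. We instead work with the distribution of the prophet's solution, which the gambler tries to sample online. She fails when her early choices say too much about the later ones. We cut the solution into pieces and recouple them, so that they remain jointly feasible but share little information. The linear algebra behind $\pd(s,N)\ge\log_2(2N)$ is what guarantees that such a coupling exists.

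\subsection{Related Work}

Prophet inequalities originate with Krengel, Sucheston, and Garling~\cite{KS78}, and were connected to multi-dimensional mechanism design in~\cite{CHMS10}. For $q$ matroids, the constant in the $O(q)$ bound of~\cite{KW12} was improved in~\cite{FSZ16}. A ratio of $q+1$ is obtained in~\cite{CCFPW22} for partition matroids and in~\cite{KP26} for general matroids. For arbitrary downwards-closed constraints and $0/1$ values, Rubinstein~\cite{Rub16} gives an $O(\log n)$-approximation. His analysis, like one case of ours, limits how much a few selections can reveal.

Competition complexity goes back to Bulow and Klemperer~\cite{BK96}. Brustle et al.~\cite{BCDEFV24} determine it for single-choice prophet inequalities, and give first results for bipartite matching with vertex arrivals and for XOS auctions. In their model the copies of the instance arrive one after another, and Theorem~\ref{thm:cc} covers this order. Ezra and Garbuz treat correlated values~\cite{EG24a} and random arrivals~\cite{EG24b}. We know of no earlier bound independent of $n$ for intersections of three or more matroids.

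Upper bounds on $\pd(s,N)$ appear in~\cite{AA20,SVW22,FPT26}, and we use the last as a black box. Our weighted lower bounds have levels of equal total value, with many light elements and few heavy ones, as in~\cite{RS26,FPT26}. The inequality for pairs of subspaces that we use also underlies representative families~\cite{FLPS16}. Its use to exchange one piece of a solution at a time is close to the rainbow matching argument of~\cite{CST21}. The notion of a spread distribution is taken from the study of thresholds; see~\cite{FKNP21}.

\subsection{Summary and Roadmap}

Section~\ref{sec:prelim} gives definitions and the results that we cite. Section~\ref{sec:overflow} reduces the gambler's problem to finding a random feasible set with small \emph{overflow}. Section~\ref{sec:upper} constructs such sets and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

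\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.} We write $[n]=\{1,\dots,n\}$ and $\ln^+x=\max\{\ln x,0\}$. For a vector $\mu$ and a set $T$, let $\mu(T)=\sum_{e\in T}\mu_e$ and $\mu^T=\prod_{e\in T}\mu_e$. For a family $(A_u)$, the tuple of all members other than $A_u$ is $A_{-u}$. Entropy $\Ent$, mutual information $\MI$, and divergence $\KL$ use natural logarithms.

\paragraph{Refresher on Matroids.} A partition matroid splits the ground set into parts and allows at most one element from each part. The common independent sets of $q$ partition matroids are the matchings of a $q$-partite hypergraph whose vertices are the parts. A constraint is \emph{fully symmetric} if its automorphism group is transitive on the elements. A matroid is \emph{representable} over a field if its elements can be assigned vectors so that independence is linear independence.

Consider a constraint in $\linint$, and delete the elements that are in no feasible set. Place the $q$ representations in complementary spaces, and let $U_i$ be the span of the $q$ vectors of element $i$. Then $\dim U_i=q$, and $S$ is feasible exactly when the sum $\sum_{i\in S}U_i$ is direct.

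\subsection{Product Dimension and Pairs of Subspaces}

Consider the graph formed by $N$ disjoint cliques of size $s$. Its product dimension $\pd(s,N)$ is the least number of proper colorings such that any two vertices in different cliques share a color in one of them. It is monotone in both arguments. Reading each coloring as a partition matroid, the feasible sets are exactly the subsets of a single clique.

\begin{theorem}\label{thm:pd}
The following upper bounds hold.
\begin{enumerate}
\item \cite{SVW22} For prime $s$, $\pd(s,N)\le s\lceil\log_sN\rceil$.
\item \cite[Proposition 1]{FPT26} For integers $s,r\ge3$ and $m\ge1$,
\[
\pd(s,2^m)\le 2\left(\lceil m^{1/r}\rceil+\lceil (rs)^{1/(r-2)}\rceil\right)^r+1 .
\]
\end{enumerate}
\end{theorem}

We also use the skew version, for subspaces, of Bollob\'as's theorem on pairs of sets, and the Motzkin--Straus inequality.

\begin{theorem}[\cite{Lov77,Fra82}; see \cite{BF}]\label{thm:skew}
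Let $U_1,\dots,U_m$ and $U'_1,\dots,U'_m$ be subspaces of a vector space over any field, with $\dim U_i\le a$ and $\dim U'_i\le b$. Suppose that $U_i\cap U'_i=\{0\}$ for all $i$, and that $U_i\cap U'_j\ne\{0\}$ for all $i<j$. Then $m\le\binom{a+b}{a}$.
\end{theorem}

\begin{theorem}[\cite{MS65}]\label{thm:ms}
If a graph has no independent set of size greater than $m$, then all vertex weights $y_i\ge0$ satisfy $\sum_iy_i^2+2\sum_{\text{edges }ij}y_iy_j\ge(\sum_iy_i)^2/m$.
\end{theorem}

\subsection{Prophet Inequalities with Extra Copies}

\begin{definition}[The $K$-copy game]
Let $\mathcal I$ be a constraint on $[n]$, and let $D_1,\dots,D_n$ be nonnegative distributions with finite means. Independent values $X_{i,k}\sim D_i$, for $i\in[n]$ and $k\in[K]$, are revealed in a fixed order known to the gambler. She irrevocably accepts or rejects each copy when it is revealed. She may accept at most one copy of each element, and the accepted elements must form a set in $\mathcal I$. The benchmark is $\OPT=\E[\max_{S\in\mathcal I}\sum_{i\in S}X_{i,1}]$.
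\end{definition}

In the upper bounds we assume that each $D_i$ has finite support. This loses nothing: the gambler can round values down to a finite grid, and the benchmark converges to $\OPT$ as the grid is refined and extended.

\section{Connecting Prophet Inequalities to Overflow}\label{sec:overflow}

Fix a $K$-copy game whose constraint is in $\linint$. An \emph{atom} is a triple $e=(i,k,v)$ with $v>0$ in the support of $D_i$. It has weight $w_e=v$, probability $p_e=\Pr[X_{i,k}=v]$, and subspace $U_e=U_i$. A set of atoms is \emph{feasible} if the sum of its subspaces is direct. Such a set uses each element at most once.

Order the atoms by the arrival of their copies, breaking ties arbitrarily. Let $A_{<e}$ be the part of a set $A$ that precedes $e$. For an integer $c$, the \emph{class} $E_c$ consists of the atoms with $2^c\le w_e<2^{c+1}$.

\begin{definition}
A random set $R$ of atoms is \emph{$\mu$-spread} if $\Pr[T\subseteq R]\le\mu^T$ for every $T$.
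\end{definition}

\begin{observation}\label{obs:spread}
There is a $(p/K)$-spread random feasible set $R$ with $\E w(R)=\OPT$.
\end{observation}
\begin{proof}
Choose one copy of each element, uniformly and independently. Let $R$ consist of the atoms of an optimal solution among the chosen copies. If $T$ has two atoms of one element, then $T\not\subseteq R$. Otherwise $T\subseteq R$ requires independent events of probabilities $p_e/K$, one for each $e\in T$.
\end{proof}

We may assume that every nonzero $\E|R\cap E_c|$ is as large as we like. To arrange this, play many independent replicas of the game in succession, on disjoint ground sets, and take the union of their sets $R$. This preserves spreadness and the classes $\partint$ and $\linint$. It multiplies $\OPT$ and the optimal gambler's reward by the same number.

The gambler will sample a random feasible set online. She can afford to select $e$ with conditional probability at most $p_e$, and the next definition measures the demand above such a limit. For $a\ge0$ and $b>0$, put $\phi(a,b)=a^2/(a+b)$. This function is increasing in $a$, decreasing in $b$, and at least $\max\{a-b,0\}$. It is jointly convex and homogeneous of degree one, hence subadditive.

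\begin{definition}[Overflow]
For a random set $A$ and a random variable $W$, let
\[
\pi_e(A\mid W)=\Pr[e\in A\mid A_{<e},W].
\]
The \emph{overflow} of $A$ over a positive vector $\mu$, given $W$, is
\[
\Ov_\mu(A\mid W)=\sum_e\E\,\phi\big(\pi_e(A\mid W),\mu_e\big)=\E\sum_{e\in A}\frac{\pi_e(A\mid W)}{\pi_e(A\mid W)+\mu_e}.
\]
We omit $W$ when it is constant.
\end{definition}

\begin{lemma}\label{lem:simulate}
For every random feasible set $S$, some gambler accepts each atom $e$ with probability at least $\Pr[e\in S]-\E\,\phi(\pi_e(S),p_e)$. In particular, for $0/1$ values she earns at least $\E|S|-\Ov_p(S)$.
\end{lemma}
\begin{proof}
She builds a virtual set with the law of $S$ and accepts only atoms of that set. When a copy arrives, let $\sigma_e$, for each of its atoms $e$, be the probability that $e\in S$ given the part of the virtual set on earlier copies. These numbers sum to at most $1$.

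If the realized atom is $e$, she accepts it and adds it to the virtual set with probability $\min\{1,\sigma_e/p_e\}$. If she accepts nothing, she adds at most one atom to the virtual set, choosing $e$ with probability $\max\{\sigma_e-p_e,0\}/(1-\sum_f\min\{\sigma_f,p_f\})$. Here the sum is over the atoms of the copy.

The new value is independent of the past. Hence $e$ enters the virtual set with conditional probability $\sigma_e$, and it is accepted with conditional probability $\min\{\sigma_e,p_e\}\ge\sigma_e-\phi(\sigma_e,p_e)$. Since $\sigma_e$ is a conditional expectation of $\pi_e(S)$, Jensen's inequality finishes the proof.
\end{proof}

We will bound overflow by two rules.

\begin{lemma}\label{lem:info}
For every $D>1$,
\[
\Ov_{D\mu}(A\mid W,Y)\le\Ov_\mu(A\mid W)+\frac{\MI(A;Y\mid W)+\E|A|}{\ln D}.
\]
\end{lemma}
\begin{proof}
Write $\pi_e=\pi_e(A\mid W)$ and $\pi'_e=\pi_e(A\mid W,Y)$. By the chain rule, $\MI(A;Y\mid W)$ is the sum over $e$ of the expected divergence of $\mathrm{Bernoulli}(\pi'_e)$ from $\mathrm{Bernoulli}(\pi_e)$. This divergence is nonnegative and at least $\pi'_e\ln(\pi'_e/\pi_e)-\pi'_e$. Hence
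\[
\E\sum_{e\in A}\ln^+(\pi'_e/\pi_e)\le \MI(A;Y\mid W)+\E|A|.
\]
Dividing by $\ln D$ bounds the expected number of $e\in A$ with $\pi'_e>D\pi_e$. Every other $e\in A$ has $\pi'_e/(\pi'_e+D\mu_e)\le\pi_e/(\pi_e+\mu_e)$.
\end{proof}

\begin{lemma}\label{lem:union}
Let $A$ be the disjoint union of random sets $A_u$, and let $\sum_u\mu^{(u)}\le\mu$. Suppose that, for each $u$, the random variable $W_u$ determines $W$ and $A_{-u}$. Then $\Ov_\mu(A\mid W)\le\sum_u\Ov_{\mu^{(u)}}(A_u\mid W_u)$.
\end{lemma}
\begin{proof}
We have $\pi_e(A\mid W)=\sum_u\E[\pi_e(A_u\mid W_u)\mid A_{<e},W]$. Apply the subadditivity of $\phi$, and then Jensen's inequality.
\end{proof}

For general values, we will make room for heavy atoms by deleting light ones. The deletions reveal information about heavy atoms that have not yet arrived. The next lemma limits this information by hiding them among random deletions.

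\begin{lemma}\label{lem:merge}
Let $\delta\in(0,1)$, let $\eta,\gamma\ge0$, and put $D=\exp((1+2\gamma\ln(1/\delta))/\delta)$. For $c$ in a finite set of integers, let $V_c\subseteq E_c$ be jointly distributed random sets, and let $Z_c$ be a set of atoms determined by $(V_{c'})_{c'\le c}$. Put $V=\bigcup_cV_c$ and $Z=\bigcup_cZ_c$. Suppose that $V\setminus Z$ is always feasible and that, for some numbers $t_c$,
\[
\E|V_c|\le t_c,\qquad \E|Z_c|\le\gamma t_c,\qquad \Ov_{p/D}(V_c\mid V_{-c})\le\eta t_c .
\]
Then some gambler earns at least $\E w(V)-\E w(Z)-(2\eta+4\delta)\sum_c2^ct_c$.
\end{lemma}
\begin{proof}
Let $Y$ contain each atom with probability $\delta$, independently of everything else. Put $M=Y\cup Z$ and $S=V\setminus M$. Then $S$ is feasible, and $\E w(S)\ge\E w(V)-\E w(Z)-2\delta\sum_c2^ct_c$.

Fix $c$. Given $V$, compare the law of $M$ with the law of $Y\cup\bigcup_{c'<c}Z_{c'}$. The second law depends only on $V_{-c}$. Both are product measures, and they differ only on atoms of $\bigcup_{c'\ge c}Z_{c'}$. Each such atom contributes at most $\ln(1/\delta)$ to the divergence. Therefore
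\[
\MI(V_c;M\mid V_{-c})\le\gamma\ln(1/\delta)\sum_{c'\ge c}t_{c'}.
\]

For $e\in E_c$, the set $S_{<e}$ is determined by $(V_c)_{<e}$, $V_{-c}$, and $M$. Thus $\pi_e(S)\le\E[\pi_e(V_c\mid V_{-c},M)\mid S_{<e}]$. By Jensen's inequality and Lemma~\ref{lem:info}, the gambler of Lemma~\ref{lem:simulate} falls short of $\E w(S)$ by at most
\[
\sum_c2^{c+1}\,\Ov_p(V_c\mid V_{-c},M)\le\sum_c2^{c+1}\left(\eta t_c+\frac{t_c+\gamma\ln(1/\delta)\sum_{c'\ge c}t_{c'}}{\ln D}\right).
\]
Since $\sum_c2^c\sum_{c'\ge c}t_{c'}\le2\sum_c2^ct_c$, this is at most $(2\eta+2\delta)\sum_c2^ct_c$.
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}

\subsection{Overview of the Proof}

Consider the prophet's set $R$ in the clique instance. Its first atom names one of very many cliques, so its probability $\pi_e(R)$ is far below $p_e$. The later atoms are then determined, and they overflow. Spreadness implies that overflow always arises in this way. On a logarithmic scale, and up to a constant per atom, the excess of $\pi_e$ over $p_e/K$ on some atoms must be paid for by a deficit on others.

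We therefore split off the atoms with a large deficit, in \emph{free pieces}. A piece that holds a $2^{-m}$ fraction of the set is split off if its deficit per atom is a large multiple of $qm$. When no such piece is left, the remainder has total deficit $O(q\,\E|R|)$, and so its total excess is of the same order.

Each free piece is easy to sample alone, but the pieces may determine one another. We recouple them so that a piece holding a $2^{-m}$ fraction shares only $O(qm)$ information per atom with the others. Its deficit absorbs this information, and $2^{O(q)}$ copies absorb the excess of the remainder.

With fewer copies, we first keep a random $\beta$ fraction of $R$. The remainder then reveals $O(\beta q\,\E|R|)$ information. This information cannot be aimed at the atoms that will be kept later, so it costs only $O(\beta q)$ per atom. About $\beta\exp(O(\beta q))$ copies then suffice, which allows $\beta=\Theta(\log(qK)/q)$.

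\subsection{Two Key Theorems}

In both theorems $R$ is a $\lambda$-spread random feasible set, for a constraint in $\linint$.

\begin{theorem}\label{thm:full}
Let $\delta\in(0,1/2]$ and $\Gamma\ge1$. Let $G$ be a set of classes whose expected sizes $t_c=\E|R\cap E_c|$ satisfy $t_c\ge1$ and $\sum_{c'\in G}t_{c'}\le\Gamma t_c$ for all $c\in G$. Then there are random sets $V_c\subseteq E_c$, for $c\in G$, with feasible union, such that $\Pr[e\in V_c]=\Pr[e\in R]$ for all $e\in E_c$ and
\[
\Ov_{D\lambda}(V_c\mid V_{-c})\le5\delta t_c,\qquad\text{where }\ \ln D=O\!\left(\frac q{\delta^2}+\frac{q\ln\Gamma}{\delta}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:sparse}
There are absolute constants $\beta_0\in(0,1)$ and $C\ge1$ with the following property. If $\beta\le\beta_0$ and $t=\beta\,\E|R|\ge1$, then there is a random feasible set $V$ such that $\Pr[e\in V]\le\beta\Pr[e\in R]$ for all $e$, $\E|V|\ge t/2$, and
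\[
\Ov_{D\lambda}(V)\le t/25,\qquad\text{where }\ D=\beta\exp(C(1+\beta q)).
\]
\end{theorem}

We first show that these imply our upper bounds. Take $R$ from Observation~\ref{obs:spread}, so that $\lambda=p/K$. Replicating the game ensures the hypotheses $t_c\ge1$ and $t\ge1$, once classes that $R$ never meets are ignored.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cc}]
Let $\delta=\eps/17$. For $0/1$ values there is only one class. Apply Theorem~\ref{thm:full} with $\Gamma=1$. If $K\ge D=\exp(O(q/\eps^2))$, Lemma~\ref{lem:simulate} gives a gambler who earns at least $(1-5\delta)\OPT$.

For general values, let $g=\lceil\log_2(q/\delta)\rceil$ and $b=\lceil1/\delta\rceil$. Sort the classes by $\lfloor c/g\rfloor\bmod b$, and discard the residue that contributes least to $\E w(R)$. This loses at most $\delta\,\OPT$. The other classes form \emph{groups} of fewer than $bg$ consecutive classes. If class $c$ is in one group, then every atom of a lighter group has weight less than $2^{c-g}\le\delta2^c/q$.

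Let $\Gamma=2^{bg+1}/\delta$. In a group with lowest class $c_0$ and total expected size $t$, discard each class with $t_c<t/\Gamma$. The weight lost is at most $(t/\Gamma)2^{c_0+bg+1}=\delta2^{c_0}t$. Over all groups this is at most $\delta\,\OPT$. Now apply Theorem~\ref{thm:full} to each group, and sample the groups independently.

To obtain a feasible set, insert the sets $V_c$ in increasing order of $c$. After $V_c$ is inserted into a feasible set, the summation map on $\bigoplus_eU_e$, taken over the atoms now present, has a kernel of dimension at most $q|V_c|$. The atoms of the current group form a feasible set. So every nonzero kernel vector has a nonzero component at an atom of a lighter group, and deleting that atom lowers the dimension of the kernel. Any fixed rule of this kind restores feasibility by deleting a set $Z_c$ of at most $q|V_c|$ atoms from lighter groups. Hence $\E w(Z)\le\delta\sum_c2^ct_c\le\delta\,\OPT$.

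Lemma~\ref{lem:merge} applies with $\gamma=q$ and $\eta=5\delta$ once $\ln K$ exceeds a quantity that is
\[
O\!\left(\frac q{\delta^2}+\frac{q\ln\Gamma}\delta+\frac{q\ln(1/\delta)}\delta\right)=O\!\left(\frac{q\ln(2q/\eps)}{\eps^2}\right).
\]
The gambler then earns at least $(1-2\delta-\delta-14\delta)\OPT=(1-\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tradeoff}]
We need only $K\le2^q$. Let $C'\ge C$ be a sufficiently large absolute constant, and put
\[
\beta=c'\,\frac{\ln(2qK)}q,\qquad c'=\min\left\{\frac{\beta_0}3,\ \frac1{2C'},\ \frac{\exp(-C')}2\right\}.
\]
Then $\beta\le\beta_0$, and $\ln x\le\sqrt x$ gives
\begin{equation}\label{eq:beta}
\beta\exp(C'(1+\beta q))\le\frac{c'\exp(C')\cdot 2qK}{q}\le K.
\end{equation}
For $0/1$ values, Theorem~\ref{thm:sparse} and Lemma~\ref{lem:simulate} now give a gambler who earns at least $(1/2-1/25)\beta\,\OPT$. This is the first bound.

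Next consider partition matroids and general values. Let $\gamma=\beta q$ and $g=\lceil\log_2(200(1+\gamma))\rceil$. Keep only the classes in the residue modulo $g$ that contributes most to $\E w(R)$. Apply Theorem~\ref{thm:sparse} to $R\cap E_c$ for each kept class, and sample the resulting sets $V_c$ independently. With $t_c=\beta\,\E|R\cap E_c|$ and $\Sigma=\sum_c2^ct_c$, we have $\Sigma\ge\beta\,\OPT/(2g)$ and $\E w(V)\ge\Sigma/2$.

Let $Z_c$ consist of the atoms of lighter sets $V_{c'}$ that share a part with an atom of $V_c$. Then $V\setminus Z$ is feasible. Every part contains at most one atom of $R$, so it contains at most $\beta$ atoms of $V$ in expectation. By independence, $\E|Z_c|\le\gamma t_c$. Hence $\E w(Z)\le\gamma2^{1-g}\Sigma\le\Sigma/100$.

For $C'$ large enough, \eqref{eq:beta} lets us apply Lemma~\ref{lem:merge} with $\eta=1/25$ and $\delta=1/100$. The gambler earns at least $\Sigma/3$. The ratio is therefore at most $6g/\beta$, which is the second bound.
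\end{proof}

\subsection{Recoupling a Feasible Set}

We begin with the entropy version of Theorem~\ref{thm:skew}.

\begin{lemma}\label{lem:couple}
Let $A$ and $B$ take finitely many values. Attach a subspace of dimension at most $a$ to each value of $A$, and one of dimension at most $b$ to each value of $B$, all in one vector space. Call two values \emph{compatible} if their subspaces meet only in $0$. If $A$ and $B$ are always compatible, then there is an always compatible pair $(A',B')$, with the same two marginal laws, such that
\[
\MI(A';B')\le\ln\left(2\binom{a+b}a\right).
\]
\end{lemma}
\begin{proof}
Let $m=\binom{a+b}a$, and let $\rho$ be the product of the marginal laws. We want to bound the minimum of $\KL(\nu\,\|\,\rho)$ over laws $\nu$ on compatible pairs with the given marginals. Introduce multipliers $F$ and $G$ for the two marginal constraints. By the minimax theorem and the Gibbs variational principle, the minimum equals
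\begin{equation}\label{eq:dual}
\sup_{F,G}\ \Big\{\E[F(A)+G(B)]-\ln\!\!\sum_{x,x'\text{ compatible}}\!\!\rho(x,x')\exp(F(x)+G(x'))\Big\}.
\end{equation}

Fix $F$ and $G$. List the outcomes of $(A,B)$ as $(x_i,x'_i)$, with probabilities $\theta_i$, so that $F(x_i)-G(x'_i)$ is nonincreasing in $i$. Put $y_i=\theta_i\exp((F(x_i)+G(x'_i))/2)$. The ordering gives
\[
\theta_i\theta_j\exp(F(x_i)+G(x'_j))\ge y_iy_j\qquad\text{for }i\le j.
\]
Join $i<j$ by an edge if $x_i$ is compatible with $x'_j$. By Theorem~\ref{thm:skew}, this graph has no independent set of size greater than $m$.

The sum in~\eqref{eq:dual} equals the sum of $\theta_i\theta_j\exp(F(x_i)+G(x'_j))$ over all $(i,j)$ with $x_i$ compatible with $x'_j$. By Theorem~\ref{thm:ms} and Jensen's inequality, it is at least
\[
\sum_iy_i^2+\sum_{\text{edges }ij}y_iy_j\ \ge\ \frac{(\sum_iy_i)^2}{2m}\ \ge\ \frac{\exp(\E[F(A)+G(B)])}{2m}.
\]
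So~\eqref{eq:dual} is at most $\ln(2m)$.
\end{proof}

Next we allow many pieces, of random sizes.

\begin{lemma}\label{lem:glue}
Let $(A_u)$ be finitely many disjoint random sets of atoms with feasible union. Let $t_u=\E|A_u|>0$, and let $t\ge\max\{1,\sum_ut_u\}$. The sets can be recoupled so that each keeps its law, they remain disjoint with feasible union, and for every $u$,
\[
\MI(A_u;A_{-u})\le9q\,t_u\ln(3t/t_u).
\]
\end{lemma}
\begin{proof}
Among the couplings that are disjoint with feasible union, take one of maximum joint entropy. Fix $u$. If we recouple $A_u$ with the tuple $A_{-u}$, keeping both laws and keeping the union disjoint and feasible, then the joint entropy cannot increase. So the mutual information cannot decrease, and it suffices to exhibit one such recoupling that satisfies the bound.

Let $a=|A_u|$, and let $b$ be the total size of the other sets. Define the \emph{type} $Y$ to be $0$ if $a=0$. Otherwise let $Y=(a,r)$, where $r=\lceil(a+b)/a\rceil$. Given $Y=(a,r)$, the subspaces spanned by $A_u$ and by the other sets have dimensions at most $qa$ and $qa(r-1)$. Compatibility of these subspaces means that the union is disjoint and feasible. Apply Lemma~\ref{lem:couple} separately to each nonzero type. Since $\binom{qar}{qa}\le(\mathrm er)^{qa}$, the new mutual information is at most
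\[
\Ent(Y)+\E\big[\mathbf 1_{a\ge1}\,(\ln2+qa\ln(\mathrm er))\big].
\]

Let $\theta=\Pr[a\ge1]\le t_u$. Comparing the nonzero types with the probability distribution $2^{-a}/(r(r+1))$ gives
\[
\Ent(Y)\le\theta\ln(\mathrm e/\theta)+\E\big[\mathbf 1_{a\ge1}\,(a\ln2+\ln(2r^2))\big].
\]
The function $x\ln(3t/x)$ increases on $(0,t]$, and $t\ge1$. Thus $\theta\ln(\mathrm e/\theta)\le t_u\ln(3t/t_u)$. For $a\ge1$, the terms inside the two expectations add up to at most
\[
(q+3)\,a\ln(\mathrm er)\le8q\,a\ln\frac{3(a+b)}a,
\]
because $r\le2(a+b)/a$. By the log-sum inequality, the expectation of the right side is at most $8q\,t_u\ln(3t/t_u)$.
\end{proof}

\subsection{Splitting Off Free Pieces}

\begin{lemma}\label{lem:split}
Let $J$ be a $\mu$-spread random set with $t=\E|J|>0$, and let $h\ge1$. Then $J$ is the disjoint union of a remainder $Q$ and finitely many \emph{free pieces} $A_u$, all determined by $J$, with the following properties.
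\begin{enumerate}
\item For each $u$ there is an integer $m_u\ge1$ such that $\E|A_u|\ge2^{-m_u}t$, and always $\pi_e(A_u)\le\exp(-hm_u)\mu_e$ for all $e$.
\item If $\nu$ is the law of $Q$, then
\[
\E\ln\frac{\mu^Q}{\nu(Q)}\le3ht\qquad\text{and}\qquad\E\sum_{e\in Q}\ln^+\frac{\pi_e(Q)}{\mu_e}\le3ht .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $Q=J$. Suppose that, for some integer $m\ge1$, the set
\[
A=\{e\in Q:\ \pi_e(Q)\le\exp(-hm)\mu_e\}
\]
has $\E|A|\ge2^{-m}t$. Make $A$ a free piece, replace $Q$ by $Q\setminus A$, and repeat with the conditional probabilities of the new $Q$. At the moment of the split, $A_{<e}$ is determined by $Q_{<e}$, and $\Pr[e\in A\mid Q_{<e}]\le\exp(-hm)\mu_e$. This gives the first property. The process stops, because $J$ takes finitely many values and each step shrinks $Q$ for at least one of them.

Write $\pi_e=\pi_e(Q)$ for the final $Q$. No $m$ qualifies, so
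\[
\E\sum_{e\in Q}\ln^+(\mu_e/\pi_e)\le h\Big(t+\sum_{m\ge1}2^{-m}t\Big)=2ht .
\]
A Bernoulli variable with mean $x$ has entropy at most $x\ln(1/x)+x$. The chain rule therefore gives $\Ent(Q)\le t+\E\sum_{e\in Q}\ln(1/\pi_e)$, and so
\[
\E\ln\frac{\mu^Q}{\nu(Q)}+\E\sum_{e\in Q}\ln^+\frac{\pi_e}{\mu_e}\le t+2ht\le3ht.
\]
The second term is nonnegative. So is the first, because $\nu(T)\le\Pr[T\subseteq J]\le\mu^T$. This gives the second property.
\end{proof}

A free piece can absorb the information allowed by Lemma~\ref{lem:glue}.

\begin{lemma}\label{lem:free}
Let $\delta\in(0,1/2]$ and $\Gamma\ge1$, and take $h=20q/\delta$ in Lemma~\ref{lem:split}. Let $A$ have the law of a free piece, with $\E|A|=\tau$. If $\MI(A;Y)\le9q\,\tau\ln(3\Gamma t/\tau)$, then
\[
\Ov_{\mu'}(A\mid Y)\le2\delta\tau,\qquad\text{where }\ \mu'=\Gamma^{9q/\delta}\,(\tau/t)\,\mu .
\]
\end{lemma}
\begin{proof}
Let $m$ be the integer attached to the piece, and put $\mu''=\exp(-hm)\mu/\delta$. Then $\Ov_{\mu''}(A)\le\delta\tau$. Since $\ln(3t/\tau)\le2m$, we have $\MI(A;Y)+\tau\le\tau(9q\ln\Gamma+19qm)$. Also $\mu'=D\mu''$, where
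\[
\ln D\ge\frac{9q\ln\Gamma}\delta+hm-m-\ln\frac1\delta\ge\frac{9q\ln\Gamma+19qm}\delta .
\]
Now apply Lemma~\ref{lem:info}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:full} and~\ref{thm:sparse}}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For each $c\in G$, apply Lemma~\ref{lem:split} to $R\cap E_c$ with $\mu=\lambda$ and $h=20q/\delta$. Apply Lemma~\ref{lem:glue} to all the free pieces and remainders together, with $t=\sum_{c\in G}t_c$, omitting remainders that are always empty. Let $V_c$ be the union of the recoupled sets of class $c$. The union of the $V_c$ is feasible, and every atom keeps its probability.

Fix $c$, and recall that $t\le\Gamma t_c$. Condition each piece of class $c$ on all the other recoupled sets. By Lemma~\ref{lem:free}, the free pieces then have total overflow at most $2\delta t_c$, over vectors that sum to at most $\Gamma^{9q/\delta}\lambda$.

Now consider the remainder $Q$ of class $c$. By Lemma~\ref{lem:split}, the expected number of $e\in Q$ with $\pi_e(Q)>\exp(3h/\delta)\lambda_e$ is at most $\delta t_c$. So $Q$ has overflow at most $2\delta t_c$ over $\exp(3h/\delta)\lambda/\delta$. Its mutual information with the other sets is at most $9q\,t_c\ln(3\Gamma)$, because $x\ln(3t/x)$ increases on $(0,t]$. By Lemma~\ref{lem:info}, its overflow given the other sets is at most $3\delta t_c$ over the vector
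\[
\frac1\delta\exp\left(\frac{3h+10q\ln(3\Gamma)}\delta\right)\lambda .
\]
Lemma~\ref{lem:union}, with $W=V_{-c}$, adds these bounds and proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Set
\[
\delta=\frac1{100},\quad h=\frac{20q}\delta,\quad D_1=\exp(2/\delta),\quad\beta_0=\frac\delta{D_1},\quad D_2=\exp\left(\frac{D_1(3h\beta+1)}\delta\right).
\]
Let $J$ keep each atom of $R$ independently with probability $\beta$. Then $J$ is $\beta\lambda$-spread and $\E|J|=t$. Apply Lemma~\ref{lem:split} with $\mu=\beta\lambda$.

Suppose first that the free pieces have total expected size at least $t/2$. Recouple them by Lemma~\ref{lem:glue}, and let $V$ be their union. Lemma~\ref{lem:free} with $\Gamma=1$, followed by Lemma~\ref{lem:union}, gives $\Ov_{\beta\lambda}(V)\le2\delta t$. This proves the theorem in this case.

Otherwise $\E|Q|\ge t/2$, and we take $V=Q$. Let $\pi_e=\pi_e(Q)$ and $\rho_e=\Pr[e\in R\mid Q_{<e}]$. Define
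\[
F=\{e:\pi_e>D_1\beta\rho_e\},\qquad B=\{e:\rho_e>D_2\lambda_e\}.
\]
Membership of $e$ in either set is determined by $Q_{<e}$. We write $F(T)$ and $B(T)$ for the sets obtained by substituting $T$ for $Q$, leaving $e$ out when the prefix $T_{<e}$ has probability zero.

\emph{Few atoms of $Q$ lie in $F$.} By the definition of $F$,
\[
D_1\beta\,\E|R\cap F|=\E\sum_{e\in F}D_1\beta\rho_e\le\E\sum_e\pi_e\le t .
\]
Fix $R$, and give each pair $T\subseteq J'\subseteq R$ the mass
\[
\Pr[J=J'\mid R]\cdot2^{-|J'|}\,D_1^{|T\cap F(T)|}\exp\big(-D_1\beta\,|R\cap F(T)|\big).
\]
We sum these masses by deciding, for the atoms of $R$ in order, whether each lies in $R\setminus J'$, in $J'\setminus T$, or in $T$. The earlier decisions determine whether the atom is in $F(T)$. If it is not, its three factors sum to $1$. If it is, they sum to $(1-\beta/2+D_1\beta/2)\exp(-D_1\beta)\le1$. So the total mass is at most $1$. Keeping only the pairs in which $T$ is the remainder of $J'$, we get
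\[
\E\Big[2^{-|J|}\,D_1^{|Q\cap F|}\exp(-D_1\beta|R\cap F|)\Big]\le1 .
\]
Jensen's inequality gives $\ln D_1\cdot\E|Q\cap F|\le t\ln2+t$. Hence $\E|Q\cap F|\le\delta t$.

\emph{Few other atoms of $Q$ lie in $B$.} For every fixed $T$, the spreadness of $R$ gives
\begin{align*}
\E\Big[\mathbf 1_{T\subseteq J}\,(1+D_2)^{|(R\cap B(T))\setminus T|}\Big]
&=\sum_{T'\subseteq B(T)\setminus T}D_2^{|T'|}\,\beta^{|T|}\Pr[T\cup T'\subseteq R]\\
&\le\mu^T\exp\big(D_2\lambda(B(T))\big).
\end{align*}
Divide by the right side, multiply by $\nu(T)$, and sum over $T$. Since $Q=T$ implies $T\subseteq J$,
\[
\E\left[\frac{\nu(Q)}{\mu^Q}\,(1+D_2)^{|(R\cap B)\setminus Q|}\exp(-D_2\lambda(B))\right]\le1 .
\]
Also $D_2\,\E\lambda(B)\le\E\sum_e\rho_e=t/\beta$. Jensen's inequality and Lemma~\ref{lem:split} now give
\[
\E|(R\cap B)\setminus Q|\le\frac{3ht+t/\beta}{\ln D_2}.
\]
Therefore
\[
\E|Q\cap(B\setminus F)|=\E\sum_{e\in B\setminus F}\pi_e\le D_1\beta\,\E|R\cap B|\le D_1\left(\beta+\frac{3h\beta+1}{\ln D_2}\right)t\le2\delta t .
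\]

Every atom outside $F\cup B$ has $\pi_e\le D_1D_2\beta\lambda_e$. So $Q$ has overflow at most $4\delta t=t/25$ over $D_1D_2\beta\lambda/\delta$. Finally, $\ln(D_1D_2/\delta)=O(1+\beta q)$.
\end{proof}

\subsection{Limitations of Our Approach}\label{sec:limits}

Representability is essential to Lemma~\ref{lem:couple}. Take pairwise disjoint two-element sets $A_1,\dots,A_N,B_1,\dots,B_N$. Any two of the sets $A_i\cup B_j$ with $i\ne j$ share at most two elements. They are therefore the dependent four-element sets of a sparse paving matroid of rank four. In this matroid $A_i\cup B_j$ is independent only when $i=j$, so the only feasible coupling of the two uniform laws has mutual information $\ln N$. This example defeats the lemma, but it does not rule out our theorems for general matroids.

Our gambler also uses the arrival order and exact conditional probabilities of exponentially large distributions. We have no efficient implementation of her strategy.

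\section{Proof of the Lower Bounds}\label{sec:lower}

In this section $p$ is a single number: the probability that an element has nonzero value. A construction with fewer than $q$ partition matroids can be padded with matroids whose parts are singletons.

\subsection{Disjoint Cliques}

The first bound is the argument of~\cite{BIK07,KW12}, with a smaller $p$.

\begin{proposition}\label{prop:cliques}
If $\pd(s,(sK)^s)\le q$, then some fully symmetric constraint in $\partint$, with i.i.d.~Bernoulli values, has ratio at least $s/4$ in the $K$-copy game, in every order.
\end{proposition}
\begin{proof}
Take $(sK)^s$ cliques of size $s$, and let $p=1/(sK)$. With probability at least $1-1/\mathrm e$, some clique has all its values equal to $1$. So $\OPT\ge s/2$. The gambler's first acceptance confines her to one clique, whose unrevealed copies have expected total value at most $sKp=1$. She therefore earns at most $2$.
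\end{proof}

For a fixed prime $s>4/(1-\eps)$, Theorem~\ref{thm:pd} gives $\pd(s,(sK)^s)=O(\log(2K))$. This proves the $2^{\Omega(q)}$ bound in Theorem~\ref{thm:cc}.

\subsection{Trees of Cliques}

Our two weighted constructions share a template, with parameters $\Delta,T,s,N,p$. Take the complete $\Delta$-ary tree with depths $0,\dots,T$. A node $u$ at depth $d$ has weight $\omega(u)=\Delta^{-d}$, which is the fraction of leaves below it. A leaf counts as lying below itself.

Each node $v$ has a finite alphabet. A \emph{state} of $u$ consists of a number in $[N]$ and some \emph{inherited symbols}. There is one inherited symbol $y_{v,f}$, from the alphabet of $v$, for every proper ancestor $v$ of $u$ and every leaf $f$ below $u$. A fixed \emph{encoding} also assigns to each state of $u$ a symbol $y_{u,f}$ for every leaf $f$ below $u$.

A state of $u$ thus \emph{claims} a value for $y_{v,f}$ whenever $u$ is on the path from $v$ to $f$. A choice of one state per node is \emph{consistent} if no two of its claims disagree.

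The elements are the triples consisting of a node $u$, a state of $u$, and a \emph{label} in $[s]$. Each independently has value $\omega(u)$ with probability $p$, and value $0$ otherwise.

\begin{observation}\label{obs:tree}
Suppose that $Np^s\ge1$, and that the elements of every consistent choice of states form a feasible set. Then $\OPT\ge s(T+1)/2$.
\end{observation}
\begin{proof}
Choose states from the root down. At a node $u$, the choices of its ancestors fix the inherited symbols and leave $N$ states. With probability at least $1-1/\mathrm e$, one of these has all $s$ values nonzero. Choose it if it exists, and otherwise choose any of the $N$. The weights at each depth sum to $1$.
\end{proof}

\subsection{Weights Require $q^{\Omega(q)}$ Copies}

Here the gambler is allowed to mix several states at a node, but doing so blocks most of its subtree. The encodings are sequences of permutations, so a state carries $\Omega(\log q)$ bits per matroid.

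\begin{proposition}\label{prop:qq}
For every integer $T\ge1$ there is $c_T>0$ with the following property. For all large $q$ and all $K\le q^{c_Tq}$, some instance in $\partint$ has ratio at least $(T+1)/8$ in the $K$-copy game, in every order.
\end{proposition}
\begin{proof}
Let $s=T+1$, and let $\Delta$ be the largest integer with $s^4\Delta^T+1\le q$. Put
\[
r=\Delta^{T-1},\qquad m=\Delta^T,\qquad N=\lfloor\Delta^{m/(4T)}\rfloor,\qquad p=\frac1{sK}.
\]
For fixed $T$ we have $\ln N=\Theta(q\ln q)$. So $Np^s\ge1$ if $c_T$ is small enough.

\emph{The encoding.} An internal node $v$ has $m$ \emph{positions} $(i,b)\in[r]\times[\Delta]$. For each $b$, divide the positions $(i,b)$ equally among the leaves below the $b$-th child of $v$. The symbol $y_{v,f}$ lists one \emph{letter} from $[\Delta]$ for each position given to $f$. Leaves have a one-symbol alphabet.

A sequence $(\sigma_1,\dots,\sigma_r)$ of permutations of $[\Delta]$ writes the letter $\sigma_i(b)$ in position $(i,b)$. A uniformly random sequence agrees with a fixed one on $k$ specified positions with probability at most $(\mathrm e/\Delta)^k$. This follows from $\Delta!/(\Delta-j)!\ge(\Delta/\mathrm e)^j$. Greedy selection therefore gives at least
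\[
2^{-m}(\Delta/\mathrm e)^{m/T}\ge\Delta^{m/(2T)}
\]
sequences, any two of which agree in fewer than $m/T$ positions.

A node inherits at most $\sum_{j\ge1}m/\Delta^j\le2m/\Delta$ letters, so it has at most $N\Delta^{2m/\Delta}\le\Delta^{m/(2T)}$ states. Encode the states of each internal node by distinct sequences from our family. The encodings of two states of $v$ then agree on at most a $1/T$ fraction of the leaves below $v$.

\emph{The matroids.} One matroid allows a single element for each node and label. There is one further matroid for each choice of depths $d<d'$, labels $a,a'$, index $i\in[r]$, and letter $z$. It has a part for every node $v$ at depth $d$ and every $b\in[\Delta]$. Let $u$ be the unique node at depth $d'$ whose states make a claim about position $(i,b)$ of $v$. The part consists of
\begin{itemize}
\item the elements at $v$ with label $a$ that claim the letter $z$ in this position, and
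\item the elements at $u$ with label $a'$ that claim a letter other than $z$ in this position.
\end{itemize}
The parts are disjoint, because $\sigma_i$ is a permutation and $u$ determines $(v,b)$. All other elements form singleton parts. There are at most $s^4m+1\le q$ matroids.

A consistent choice of states puts at most one element in each part. So Observation~\ref{obs:tree} gives $\OPT\ge s^2/2$. On the other hand, an element at $v$ conflicts with every element at a proper descendant that disagrees with it about a position of $v$.

\emph{The gambler.} At each node, consider the state of the first element that she accepts. In expectation she accepts at most $1+sKp=2$ nonzero elements of that state. Over all nodes, these contribute at most $2s$.

The rest of her reward comes from \emph{mixed} nodes, at which she accepts elements of two different states. A mixed node $v$ contributes at most $s\,\omega(v)$. If she accepts an element at a proper descendant $u$ of $v$, then the two encodings at $v$ agree on every leaf below $u$. At each depth, such descendants have total weight at most $\omega(v)/T$. The topmost mixed nodes have total weight at most $1$, so all mixed nodes have total weight at most $2$. Hence she earns at most $4s$, and the ratio is at least $s/8$.
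\end{proof}

Taking $T+1>8/(1-\eps)$ completes the proof of Theorem~\ref{thm:cc}.

\subsection{Tightness of Theorem~\ref{thm:tradeoff}}

Put $\Lambda=\lceil\log_2(qK)\rceil$. We use the following bound on product dimension, where $C_1$ is a constant positive integer:
\begin{equation}\label{eq:pd}
\pd(s,2^m)\le C_1m\qquad\text{for all }s\le q\text{ and }m\ge s\sqrt\Lambda .
\end{equation}

\begin{lemma}\label{lem:pd}
If $q$ is large and $\ln\ln K\ge(\ln q)^{2/3}$, then~\eqref{eq:pd} holds with $C_1=7$. If $\pd(s,2^s)=O(s)$, then~\eqref{eq:pd} holds for all $K\ge1$ with some constant $C_1$.
\end{lemma}
\begin{proof}
Let $r=\lceil\sqrt{\ln q}\rceil$ and $3\le s\le q$. If $m^{1/r}\ge3r(rs)^{1/(r-2)}$, then Theorem~\ref{thm:pd} gives $\pd(s,2^m)\le2m(1+1/r)^r+1\le7m$. This condition holds once $m/s$ exceeds a quantity that is $\exp(O(\sqrt{\ln q}\,\ln\ln q))$, and that quantity is $o(\sqrt\Lambda)$. The cases $s\le2$ follow from the case $s=3$ by monotonicity. For the second statement, use $\pd(s,2^m)\le\pd(m,2^m)$.
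\end{proof}

\begin{proposition}\label{prop:tight}
Assume~\eqref{eq:pd} and $18C_1\Lambda\le q$. Then Proposition~\ref{prop:cliques} gives a ratio of $\Omega(q/\Lambda)$, and $\alpha_K(\partint)=\Omega(q\log\Lambda/\Lambda)$.
\end{proposition}
\begin{proof}
Let $s=\lfloor q/(18C_1\Lambda)\rfloor\ge1$. The first claim follows from $\pd(s,(sK)^s)\le\pd(s,2^{s\Lambda})\le q$.

For the second claim, use the tree template with
\[
\Delta=16,\qquad T=\lfloor\tfrac1{10}\log_2\Lambda\rfloor,\qquad p=\frac1{qK},\qquad N=2^m,
\]
where $m$ is the least multiple of $16^T$ that is at least $s\Lambda$. Then $16^T(T+1)\le32^T\le\sqrt\Lambda$. Also $m\le2s\Lambda$, $s(T+1)\le q$, and $Np^s\ge1$.

\emph{The encoding.} Let $n_v$ be the number of leaves below $v$. The symbols of $v$ are strings of $m_v=8m/n_v$ bits. A node inherits at most $\sum_{j\ge1}8m/16^j\le m$ bits, so it has at most $2^{2m}$ states. There are $2^{8m}$ words of $n_v$ symbols, and at most $2^{n_v+4m}$ of them agree with a given word on at least half the leaves. Since $n_v\le m$, we can greedily encode the states so that any two agree on fewer than half the leaves.

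\emph{The matroids.} Fix a node $v$ and a leaf $f$ below it. Form one clique for each of the $2^{m_v}$ symbols. The vertices of a clique are the pairs $(u,a)$, where $u$ is on the path from $v$ to $f$ and $a\in[s]$. Since $m_v\ge s(T+1)\sqrt\Lambda$, the bound~\eqref{eq:pd} provides at most $C_1m_v$ colorings of this graph.

An element at $u$ with label $a$ takes the colors of the vertex $(u,a)$ in the clique of the symbol it claims for $y_{v,f}$. Each coloring gives a \emph{test}, which allows one element of each color. We say that the test is \emph{owned} by $v$ and \emph{involves} the nodes on the path. The elements of a consistent choice pass every test. Two elements with disagreeing claims fail some test. In particular, elements of different states of one node conflict.

A node $u$ owns at most $n_uC_1m_u=8C_1m$ tests. It is involved in at most $\sum_{j\ge1}8C_1m/16^j\le C_1m$ tests owned by its proper ancestors. Working from the root down, give the tests owned by $u$ distinct numbers in $[9C_1m]$, avoiding the numbers of those ancestral tests.

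If two tests involve a common node, then both involve the deeper of their two owners, so they receive different numbers. The tests with a given number therefore act on disjoint sets of elements, and together they form one partition matroid. We have used $9C_1m\le q$ matroids. Observation~\ref{obs:tree} gives $\OPT\ge s(T+1)/2$.

\emph{The gambler.} Reveal all copies of deeper elements first. Call a node \emph{used} if she accepts an element at it. Call $u$ \emph{locked} if at least half of its leaves lie below used proper descendants of $u$. Whether $u$ is locked is decided before any value at $u$ is revealed.

At a locked node $u$, the elements already accepted claim at least half of the symbols $y_{u,f}$. At most one state agrees with them, so her expected reward at $u$ is at most $sKp\,\omega(u)$. At an unlocked node, her first acceptance is worth at most $\omega(u)$ and fixes the state. Her later acceptances there are worth at most $sKp\,\omega(u)$ in expectation. Her total reward is thus at most
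\[
(T+1)sKp+\E\sum_{u\text{ used and unlocked}}\omega(u).
\]
The first term is at most $1$. For the second, assign each leaf to the deepest used node above it, if there is one. A used, unlocked node is assigned more than half of its leaves, so the sum is always at most $2$. She earns at most $3$, and the ratio is at least $s(T+1)/6=\Omega(q\log\Lambda/\Lambda)$.
\end{proof}

For a small enough absolute constant $c$ and large $q$, the condition $K\le2^{cq}$ implies $18\cdot7\,\Lambda\le q$. Lemma~\ref{lem:pd} and Proposition~\ref{prop:tight} therefore complete the proof of Theorem~\ref{thm:tradeoff}. With $K=1$, they also prove Corollary~\ref{cor:conditional}.

\section{Conclusion}\label{sec:conclusion}

For intersections of $q$ matroids representable over a common field, the gambler needs $q^{\Theta(q)}$ copies to reach any fixed fraction, less than one, of the prophet's reward. For i.i.d.~Bernoulli values she needs $2^{\Theta(q)}$. Several questions remain.
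\begin{itemize}
\item Is the competition complexity finite for intersections of $q$ arbitrary matroids? Section~\ref{sec:limits} shows that a different coupling would be needed.
\item Is $\pd(s,2^s)=O(s)$? By Corollary~\ref{cor:conditional}, this would determine the order of the ordinary prophet inequality for $q$ partition matroids, both for general and for i.i.d.~Bernoulli values.
\item What is the trade-off between $K$ and the ratio for general values when the copies of the instance arrive one after another? Proposition~\ref{prop:tight} uses a different order.
\item How does the competition complexity depend on $\eps$?
\end{itemize}

\end{document}
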